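# Implied Discriminators: Adversarial Training Matches Every Stable Weighting Method for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the covariate balance attainable in polynomial time by weights that do not use outcomes. Guarantees for adversarial methods such as DeepMatch assume an exactly optimized discriminator, which leaves open whether other kinds of algorithm can do better. We prove that, under overlap alone, no method with stable weights can, up to logarithmic factors. From black-box calls to any such method we build a polynomial-time discriminator. Training against it gives bounded nonnegative weights whose in-sample imbalance matches the method's worst-case bias rate, simultaneously for all outcome functions. It follows that arbitrary weighting methods can be merged without knowing what they balance, and that one method matches all others within a given time budget. We also determine when a function class can be balanced in polynomial time at a given polynomial rate, up to and including root-$n$.

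## 1 Introduction

A weighting method for an observational study sees covariates and treatments, and reweights the controls to resemble the treated. For covariates such as images, Kallus (2018) proposed DeepMatch, which trains the weights against a neural discriminator. His Thm. 8 bounds the estimation error by the Rademacher complexity of the discriminator class, provided that both networks are optimized exactly.

Exact optimization is intractable in general, so it is natural to ask whether a discriminator is the right tool at all. A method has to produce balance, but it need not be able to measure it. In an experiment, coin flips balance a class of neural networks with no computation. Perhaps some algorithm can likewise reweight observational data for a class against which no discriminator can be trained, or at a rate that no trainable discriminator delivers.

We show that this cannot happen for weights of bounded mean square, which we call *stable*. Root-$n$ estimation requires stability in any case.

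1. Every stable method contains a discriminator, which can be extracted in polynomial time (Thm. 1).
2. Training against it preserves the method's bias rate up to logarithms, for rates as fast as $1/n$ (Thm. 2). The original weights may be negative and may balance only in expectation. The new ones are nonnegative and bounded, balance uniformly in sample, and are asymptotically no more variable than the true propensity weights.
3. Training against several such discriminators balances every *sum* of functions that the individual methods handle. This also yields a single universal method (Cor. 4).
4. For $a\le1/2$, a class can be balanced at rate $n^{-a}$ in polynomial time if and only if its Rademacher complexity can be certified at that rate in polynomial time. Either property implies agnostic learning at the same rate (Thm. 5).

These results concern guarantees that hold for all covariate distributions and all propensities with overlap. They do not cover guarantees that depend on a correct propensity model.

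### 1.1 Related Literature

Most work on balancing starts from a function class and optimizes against it (Hainmueller, 2012; Zubizarreta, 2015; Kallus, 2020; Hirshberg & Wager, 2021; see the review of Ben-Michael et al., 2021). Gu et al. (2026, arXiv:2606.06368) obtain sharp statistical rates for general classes, given a solution of the adversarial program. Particular methods, including matching and least squares, are known to minimize particular imbalance metrics (Kallus, 2020). We start instead from an arbitrary algorithm, with no class given.

Balance is a relative of multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2022). The closest result to ours is that of Casacuberta et al. (2026, arXiv:2611.05346), who show that an oracle for multiaccurate predictors yields agnostic learning. Earlier, Vadhan (2017) and Kothari & Livni (2018) related learning to the refutation of random labels, up to polynomial changes in sample size. The qualitative link to learning in Thm. 5 parallels these results. A polynomial change in sample size destroys root-$n$ inference, however, and we know of no earlier reduction from balancing or multiaccuracy that preserves the rate.

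Our proofs use sequential prediction by random playout (Cover, 1965; Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012) and compression by boosting (Freund, 1995; Hanneke et al., 2019). They also use online gradient steps with approximate projections (Zinkevich, 2003; Kakade et al., 2009), approachability (Blackwell, 1956), and universal search (Levin, 1973).

## 2 Weighting Methods, Bias, and Stability

We observe $n\ge4$ iid copies of $(X,T,Y(T))$ with $T\in\{0,1\}$. Write $\mathcal T_t=\{i:T_i=t\}$, $n_t=|\mathcal T_t|$, and $e(x)=\mathbb P(T=1\mid X=x)$. Let $f_0$ and $\sigma_0^2$ be the conditional mean and variance of $Y(0)$ given $X$.

**Assumption 1.** $Y(0)$ is independent of $T$ given $X$, and $\eta\le e(X)\le1-\eta$ for a known $\eta>0$.

We identify a function with its vector of values on the sample and write $\langle\cdot,\cdot\rangle$ for the unnormalized inner product. The letter $C$ denotes constants that depend at most on $\eta$. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$, and $\operatorname{sign}(0)=1$.

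### 2.1 The Error of a Weighted Estimator

For control weights $W$, define

$$v_i(W)=T_i-(1-T_i)W_i,\qquad B(W;f)=\langle v(W),f\rangle/n_1 .$$

The estimator $\hat\tau_W=n_1^{-1}\sum_iv_i(W)Y_i(T_i)$ targets $\tau_{n_1}=n_1^{-1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0))$. Its error is

$$\hat\tau_W-\tau_{n_1}=B(W;f_0)+\frac1{n_1}\sum_{i=1}^nv_i(W)\big(Y_i(0)-f_0(X_i)\big).\tag{2.1}$$

### 2.2 The Norm of a Method

A *weighting method* $A$ is a randomized algorithm that maps $(X_i,T_i)_{i\le m}$, for any $m\ge2$, to control weights in $[-m,m]$. Let $\mathcal P$ be the set of laws of $(X,T)$ with $1/3\le e\le2/3$. The worst-case bias of $A$ on a bounded function $f$ is

$$\beta_m(A,f)=\sup_{P\in\mathcal P}\Big|\mathbb E\,\frac1m\sum_{i=1}^mv_i(W)f(X_i)\Big|,$$

where the expectation is over an iid sample from $P$ and the coins of $A$. The absolute value is outside the expectation, so a small $\beta_m$ asserts no balance in any particular sample.

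We call $A$ *$V$-stable* if $\mathbb E\,m^{-1}\sum_{i\in\mathcal T_0}W_i^2\le V$ for all $P\in\mathcal P$ and $m\le n$. With unit noise variance, this is the condition that controls the second term of eq. (2.1) at the root-$n$ rate. We take $1\le V\le n$ throughout.

Let $\mathcal D=\{2,4,8,\dots\}\cap[n]$, and define the norm

$$\|f\|_A=\max\Big\{\|f\|_\infty,\ \max_{m\in\mathcal D}m\,\beta_m(A,f)\Big\}.$$

If $\beta_m(A,f)\le Rm^{-a}$ with $a\le1$ and $R\ge\|f\|_\infty$, then $\|f\|_A/n\le Rn^{-a}$. Thus $\|f\|_A/n$ expresses the rate of $A$ on $f$.

## 3 The Discriminator Implied by a Method

### 3.1 Simulating Confounding

Fix covariates $x_{1:n}$ and a size $m\in\mathcal D$. We query $A$ on artificial studies built from these covariates.

Given indices $z\in[n]^N$ and signs $\sigma\in\{\pm1\}^N$, let $Z_\sigma=\sum_j(2+\sigma_j/2)$. Define a law $P_\sigma$ on $[n]\times\{0,1\}$ by letting each $j$ contribute mass $1/Z_\sigma$ to $(z_j,0)$ and mass $(1+\sigma_j/2)/Z_\sigma$ to $(z_j,1)$. Draw $(I_k,T_k)_{k\le m}$ iid from $P_\sigma$, run $A$ on $(x_{I_k},T_k)_{k\le m}$, and set

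$$\nu_\sigma=\frac{Z_\sigma}N\,\mathbb E\,\frac1m\sum_{k=1}^mv_k(W)\mathbf 1_{I_k},\qquad b_\sigma=\nu_\sigma-\nu_{-\sigma},$$

where $\mathbf 1_i$ is a coordinate vector of $\mathbb R^n$. The treatment odds lie in $[1/2,3/2]$, and $Z_\sigma+Z_{-\sigma}=4N$. Therefore

$$|\langle b_\sigma,f\rangle|\le4\beta_m(A,f)\quad\text{for all }z,\sigma,f.\tag{3.1}$$

Also, $b_\sigma$ is the mean of a random vector that has $\ell_1$ norm at most $4n$ and can be sampled with two calls to $A$.

A *probe* $\pi=(D,k,\omega)$ consists of a dataset $D\in([n]\times\{0,1\})^m$, a position $k$, and coins $\omega$ for $A$. Let $w_\pi(i)$ be the weight that $A$ gives to unit $k$ after that unit is overwritten by a control with covariate $x_i$. Write $\mathbb E_\sigma$ for expectation over $D\sim P_\sigma^m$, uniform $k$, and fresh $\omega$. With $\langle g,u\rangle_z=N^{-1}\sum_jg(z_j)u(z_j)$, integrating over unit $k$ gives, for every $u\in\mathbb R^n$,

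$$\langle b_\sigma,u\rangle=\frac1N\sum_{j}\sigma_ju(z_j)-\mathbb E_\sigma\langle w_\pi,u\rangle_z+\mathbb E_{-\sigma}\langle w_\pi,u\rangle_z.\tag{3.2}$$

In the same way, $V$-stability gives

$$\mathbb E_\sigma\langle w_\pi,w_\pi\rangle_z\le VZ_\sigma/N\le5V/2.\tag{3.3}$$

### 3.2 Extracting the Discriminator

A useful discriminator must find as much imbalance as any function that $A$ handles. It must also be simple enough that some weights can defeat it. Our main construction achieves both.

**Theorem 1.** *Let $x_{1:n}$, $V$, numbers $r_m\ge1/n$ for $m\in\mathcal D$, and black-box access to $A$ be given. Put*

$$\mathcal F_A=\{f:\|f\|_\infty\le1,\ \beta_m(A,f)\le r_m\ \text{for all }m\in\mathcal D\}.$$

*There is a randomized player that uses $\operatorname{poly}(n)$ operations and calls to $A$ and plays $K=n^4$ rounds. In round $t$ it announces $h^t\in[-1,1]^n$ and then receives $v^t\in[-n,n]^n$, which may depend on $h^1,\dots,h^t$. It has two properties.*

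*(a) If $A$ is $V$-stable, then with probability at least $1-e^{-n}$,*

$$\sup_{f\in\mathcal F_A}\frac1K\sum_{t=1}^K\langle v^t,f-h^t\rangle\le1 .$$

*(b) Let $\ell=CV^4\log^4n$ and $C_0=10^3$. For each $m\in\mathcal D$ there is a set $\mathcal N_m\subset[-3,3]^n$ with $\log|\mathcal N_m|\le\ell m$ such that every $h^t$ is within $C_0r_m$ of $\mathcal N_m$ in sup norm. These sets are determined by the initial inputs and the player's coins. They do not depend on the vectors $v^t$.*

The player tries to approximate a candidate $h$ by a vector $\hat h$ with a short description. It chooses the signs $\sigma$ one at a time, each in the direction of its current error in predicting $h-\hat h$. The identity (7.1) below then forces one of three outcomes:

- $h$ violates eq. (3.1), and can be moved toward $\mathcal F_A$;
- the weights of $A$ predict $h-\hat h$;
- the response of $A$ to changes in propensity predicts $h-\hat h$.

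The last two outcomes give a relative advantage that does not shrink with $h-\hat h$. This is why only logarithmic factors are lost.

## 4 Training Against Implied Discriminators

### 4.1 The Game

Let $\mathcal W_\eta=\{W\in[0,1/\eta]^{\mathcal T_0}:\sum_iW_i=n_1\}$. Alg. 1 takes any $M\le n$ weighting methods. It needs no outcomes and no description of what they balance.

**Algorithm 1** Training against implied discriminators

> **input:** $X_{1:n}$, $T_{1:n}$, $\eta$, $V$, and methods $A_1,\dots,A_M$
>
> If $\mathcal W_\eta$ is empty, return $0$. Set $\lambda=MV^4\log^8(n)/n$.
>
> Start one player from Thm. 1 for each $A_k$, with $r_m=1/m$.
>
> **for** $t=1,\dots,K$ **do**
> 1. Let $\bar h^t$ be the average of the $M$ announcements.
> 2. Let $W^t$ minimize $\langle v(W),\bar h^t\rangle+\lambda\|W\|_2^2$ over $\mathcal W_\eta$.
> 3. Give $v(W^t)$ to every player.
>
> **output:** $\bar W=K^{-1}\sum_tW^t$

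### 4.2 Guarantees

Let $\|f\|_*$ be the infimum of $\sum_k\|f_k\|_{A_k}$ over decompositions $f=\sum_kf_k$ that use only the $V$-stable methods in the list. Let $w_i=e(X_i)/(1-e(X_i))$, for $i\in\mathcal T_0$, be the true propensity weights.

**Theorem 2.** *Alg. 1 uses $\operatorname{poly}(n)$ operations and calls to the methods. Under Asn. 1, with probability at least $1-C/n^2$, we have $\bar W\in\mathcal W_\eta$,*

$$|B(\bar W;f)|\le CM^2V^4\log^8(n)\,\frac{\|f\|_*}{n}\quad\text{simultaneously for all bounded }f,$$

*and $\|\bar W\|_2^2\le\|w\|_2^2+Cn/\log n$.*

**Example 1.** Suppose $X$ consists of a table row and an image, and $f_0$ is a sum of one function of each. Suppose one stable program handles the first summand and another handles the second. Each may be inconsistent for $f_0$, and so may the average of their weights. Alg. 1 attains the slower of their two rates, up to logarithms, without inspecting either program.

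**Corollary 3.** *Under Asn. 1, let $Y(0)$ be bounded, $\sigma_0^2$ bounded away from zero, and $M,V$ fixed. If $\|f_0\|_*=o(\sqrt n/\log^8n)$, then*

$$\frac{\hat\tau_{\bar W}-\tau_{n_1}}{s_n}\rightsquigarrow\mathcal N(0,1),\qquad s_n^2=\frac1{n_1^2}\sum_iv_i(\bar W)^2\sigma_0^2(X_i).$$

*If $\sigma_0^2$ is constant, then $s_n^2$ is at most $1+o_p(1)$ times the conditional error variance of the doubly robust estimator that knows both $e$ and $f_0$.*

Since the list may contain useless methods, it can enumerate all programs.

**Corollary 4.** *For every $k$ and $\eta$ there is one polynomial-time method with the following property. Let $A$ be any $O(1)$-stable method that runs in time $O(L^k)$ on inputs of length $L$. For all sufficiently large $n$, under Asn. 1, with probability at least $1-C/n^2$,*

$$|B(\bar W;f)|\le C\log^{14}(n)\,\|f\|_A/n\quad\text{for all bounded }f.$$

## 5 Which Classes Can Be Balanced

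Let $\mathcal F=-\mathcal F$ be a class of $[-1,1]$-valued functions with a size parameter $d\ge1$, on covariates of length $\operatorname{poly}(d)$. Polynomial time now means $\operatorname{poly}(n,d)$, and $\tilde O$ hides powers of $\log(nd)$.

An *auditor* is a randomized algorithm $U$ with values in $[-3,3]$ such that, for all $x_{1:n}$ and $y\in\{\pm1\}^n$,

$$\mathbb E\,U(x_{1:n},y)\ge\sup_{f\in\mathcal F}\langle y,f\rangle/n.$$

Its *rate* is $\sup_{x_{1:n}}\mathbb E\,U(x_{1:n},\xi)$, where $\xi$ is a vector of uniform signs. An auditor therefore certifies a bound on Rademacher complexity.

An *agnostic learner* with rate $\varepsilon_n$ takes $n$ draws from any law of $(X,Y)$ with $Y\in\{\pm1\}$. It returns an efficiently computable $g$ with values in $[-1,1]$ such that $\mathbb E[Yg(X)]\ge\sup_{f\in\mathcal F}\mathbb E[Yf(X)]-\varepsilon_n$. The expectation on the left includes the training sample.

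**Theorem 5.** *Let $0<a\le1/2$ and $\rho=(d/n)^a$. The following are equivalent.*

1. *Some polynomial-time $\tilde O(1)$-stable method has $\sup_{f\in\mathcal F}\beta_n(A,f)=\tilde O(\rho)$.*
2. *For every fixed $\eta$, some polynomial-time method with weights in $[0,1/\eta]$ has $\mathbb E\sup_{f\in\mathcal F}\langle v(W),f\rangle/n=\tilde O(\rho)$, uniformly over laws satisfying Asn. 1.*
3. *Some polynomial-time auditor has rate $\tilde O(\rho)$.*

*Each implies a polynomial-time agnostic learner with rate $\tilde O(\rho)$. Conversely, such a learner implies all three with $a$ replaced by $a/(1+a)$.*

Consider networks with Rademacher complexity of order $\sqrt{d/n}$. Under overlap alone, stable polynomial-time weights attain the rate in Thm. 8 of Kallus (2018), up to logarithms, exactly when that complexity bound can be efficiently certified.

Hardness results for learning also transfer to every stable weighting method. For example, under lattice assumptions, halfspaces have no polynomial-time agnostic learner, even an improper one (Tiegel, 2023). Under the same assumptions, statement 1 fails for a single threshold neuron for every $a>0$.

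## 6 Conclusions

When only overlap is assumed, the need for a discriminator is not a weakness specific to DeepMatch. Every stable weighting method supplies one, and adversarial training against it recovers the method's rate up to logarithms. The result is structural: the running time is a large polynomial, and the implied discriminator need not be a network of the original architecture. We leave open whether stability can be dropped at rates slower than root-$n$.

## 7 Proofs

We first analyze one step of the player. Fix $m\in\mathcal D$ and $r\ge1/n$, and set

$$c=10^{-3},\quad\Lambda=V/c,\quad\gamma=c/\Lambda,\quad L=\lceil2/(c\gamma^2)\rceil,\quad N=\lceil C\gamma^{-2}m\log n\rceil .$$

Let $h\in[-1,1]^n$, $\hat h\in[-3,3]^n$, and $u=h-\hat h$. Suppose $\epsilon\ge\max(\|u\|_\infty,r/c)$. Let $q$ be a distribution on $[n]$ with $\sum_iq_i|u_i|\ge\epsilon/8$, and write $\langle g,u\rangle_q=\sum_iq_ig_iu_i$. Let $\tilde u$ be $u$ rounded to multiples of $c\epsilon$.

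A *trial* consists of four steps.

1. Draw $z_1,\dots,z_N$ iid from $q$, and put $\Theta(\sigma)=-\langle b_\sigma,\hat h\rangle$.
2. For $j=1,\dots,N$ in order, compute a Monte Carlo estimate $\tilde\theta_j$, to accuracy $r$, of
$$\theta_j=N\,\mathbb E_\xi\big[\xi_j\,\Theta(\sigma_1,\dots,\sigma_{j-1},\xi_j,\dots,\xi_N)\big],$$
where the $\xi$'s are uniform signs. Then set $\sigma_j=\operatorname{sign}(\tilde u(z_j)-\tilde\theta_j)$.
3. Compute a Monte Carlo estimate $\tilde b$ of $b_\sigma$, to $\ell_1$ accuracy $r$.
4. Form *candidates* of two kinds. For $j\le N$ and $i\le n$, let $g_j(i)$ be the value of $\operatorname{sign}\tilde\theta_j$ obtained by rerunning step 2, with the same coins, after replacing $z_j$ by $i$. Also draw $L$ probes under $\sigma$ and $L$ under $-\sigma$, and let $g_\pi=\operatorname{clip}(w_\pi/\Lambda)$ for each.

Each Monte Carlo estimate uses a fixed polynomial number of samples. By Hoeffding's inequality, this number can be chosen so that the stated accuracy fails with probability at most $e^{-Cn}$, for $C$ as large as we need.

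The trial *succeeds* if $\langle\tilde b,h\rangle>6r$, in which case we call $\tilde b$ a *cut*, or if some candidate has $|\langle g,u\rangle_q|\ge\gamma\epsilon$.

Note that $\Theta$ does not involve $h$. Hence $g_j$ is determined by the coins, $\hat h$, $j$, $(z_k)_{k\ne j}$, and $(\tilde u(z_k))_{k<j}$. In particular, $g_j$ is independent of $z_j$.

**Lemma 6.** *If $A$ is $V$-stable, a trial succeeds with probability at least $1/40$.*

*Proof of Lemma 6.* Since $\Theta$ is odd, $\mathbb E_\xi\Theta(\xi)=0$. Fixing the $j$th sign to $\sigma_j$ changes the conditional mean of $\Theta$ by $\sigma_j\theta_j/N$. Thus $\Theta(\sigma)=N^{-1}\sum_j\sigma_j\theta_j$. Combining this with eq. (3.2) and $h=u+\hat h$ gives

$$\frac1N\sum_j\sigma_j\big(u(z_j)-\theta_j\big)=\langle b_\sigma,h\rangle+\mathbb E_\sigma\langle w_\pi,u\rangle_z-\mathbb E_{-\sigma}\langle w_\pi,u\rangle_z.\tag{7.1}$$

Each of the following three events fails with probability at most $c$.

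- The estimates in steps 2 and 3 are accurate.
- For each of $\pm\sigma$, the average of $\langle g_\pi,u\rangle_z$ over its $L$ probes is within $\gamma\epsilon$ of $\mathbb E_{\pm\sigma}\langle g_\pi,u\rangle_z$. This follows from Chebyshev's inequality, given $z$ and $\sigma$.
- Every sampled probe satisfies $|\langle g_\pi,u\rangle_z-\langle g_\pi,u\rangle_q|\le\gamma\epsilon$. To see this, condition on the $2L$ coin strings $\omega$, which are independent of $z$. Then apply Hoeffding's inequality with a union bound over all $2Lm(2n)^m$ possible probes.

Suppose that all three events hold and the trial does not succeed. Then $\langle b_\sigma,h\rangle\le7r\le7c\epsilon$. Also, $|w-\Lambda\operatorname{clip}(w/\Lambda)|\le w^2/(4\Lambda)$ for real $w$, so eq. (3.3) gives

$$|\mathbb E_{\pm\sigma}\langle w_\pi,u\rangle_z|\le3\Lambda\gamma\epsilon+V\epsilon/\Lambda=4c\epsilon .$$

The right side of eq. (7.1) is therefore at most $15c\epsilon$. By the choice of $\sigma_j$, the left side is at least $N^{-1}\sum_j|u(z_j)-\tilde\theta_j|-3c\epsilon$. Since $|y|-y\operatorname{sign}\theta\le2|y-\theta|$ for all real $y,\theta$, we obtain

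$$\Delta:=\frac1N\sum_j\big(|u(z_j)|-g_j(z_j)u(z_j)\big)\le36c\epsilon .$$

Let $p_*$ be the success probability. Because $\Delta\le2\epsilon$ always, $\mathbb E\Delta\le(42c+2p_*)\epsilon$. On the other hand, independence of $g_j$ and $z_j$ gives

$$\mathbb E\Delta=\sum_iq_i|u_i|-\frac1N\sum_j\mathbb E\langle g_j,u\rangle_q\ge(1/8-\gamma-p_*)\epsilon .$$

Hence $3p_*\ge1/8-43c$, and so $p_*\ge1/40$. □

*Proof of Thm. 1.* We construct a test, count its possible outputs, and then define the player.

*The test.* Given $h\in[-1,1]^n$ and $m\in\mathcal D$, put $r=r_m$ and $p=\lceil\log_2n\rceil+3$. Start from $\hat h=0$ and repeat the following, with $u=h-\hat h$.

If $\|u\|_\infty\le r/c$, accept. Otherwise, let $\epsilon$ be the power of two with $\epsilon/2<\|u\|_\infty\le\epsilon$, and take $q_i\propto|u_i|^{p-2}$. The indices with $|u_i|\le\|u\|_\infty/2$ have $q$-mass at most $n2^{2-p}\le1/2$, so $\sum_iq_i|u_i|\ge\epsilon/8$.

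Run up to $Cn$ independent trials, and abort if none succeeds. If one gives a cut, return it. Otherwise we have a candidate $g\in[-1,1]^n$ with $\langle g,u\rangle_q\ge\gamma\epsilon$, after a possible change of sign. Add $\alpha g$ to $\hat h$, where $\alpha=\gamma\epsilon/(3p)$.

To bound the number of updates, let $S=\sum_i|u_i|^{p-2}$. Minkowski's inequality gives

$$\big\||u|+\alpha\big\|_{p-2}\le\|u\|_{p-2}+2\alpha\le(1+1/p)\|u\|_{p-2},$$

so $\sum_i(|u_i|+\alpha)^{p-2}\le3S$. By Taylor's theorem and $\|u\|_p^p\le\epsilon^2S$,

$$\|u-\alpha g\|_p^p\le\|u\|_p^p-p\alpha\gamma\epsilon S+\tfrac32p^2\alpha^2S\le(1-\gamma^2/6)\|u\|_p^p .$$

Initially $\|u\|_p^p\le n$, and the test has accepted once $\|u\|_p^p\le n^{-p}$. There are thus $O(V^2\log^2n)$ updates. Throughout, $\|u\|_\infty\le n^{1/p}\le2$, so $\hat h\in[-3,3]^n$. These bounds hold whether or not $A$ is stable, because each candidate's correlation is checked exactly.

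*Counting outputs.* Assign every trial that the player could run its own segment of coins, and fix all the coins. Given the current $\hat h$, an update is determined by the trial's address, $\epsilon$, a sign, and one of the following:

- $j$, $(z_k)_{k\ne j}$, and $(\tilde u(z_k))_{k<j}$;
- a probe's number together with its pair $(D,k)$.

The player below has polynomially many addresses, so an update is specified by $O(N\log n)=O(V^2m\log^2n)$ bits. Over all possible inputs $h$, the accepted vectors $\hat h$ therefore lie in a set $\mathcal N_m$ of log-cardinality $O(V^4m\log^4n)$. We add $0$ to this set.

*The player.* Set $h^1=0$. After receiving $v^t$, set $h=\operatorname{clip}(h^t+n^{-3}v^t)$ and test it at every $m\in\mathcal D$. If a test returns a cut $\tilde b$, replace $h$ by $\operatorname{clip}(h-\tilde b/(16n^3))$ and restart the tests. When all tests accept, announce $h^{t+1}=h$. If a test aborts, or a round has more than $16n^5$ cuts, announce $0$ from then on. The running time is polynomial, and (b) always holds.

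Now suppose $A$ is $V$-stable. By Lemma 6 and a union bound, with probability at least $1-e^{-n}$ no test aborts and every $\tilde b$ is accurate. On this event, eq. (3.1) gives $\langle\tilde b,f\rangle\le5r_m$ for all $f\in\mathcal F_A$ at once. Every cut thus satisfies $\langle\tilde b,h-f\rangle\ge1/n$ and $\|\tilde b\|_2\le4n$. So it decreases $\|h-f\|_2^2$ by at least $1/(16n^4)$.

Taking $f=0$ shows that the limit on cuts is never exceeded. For general $f\in\mathcal F_A$, we get

$$\|h^{t+1}-f\|_2^2\le\|h^t-f\|_2^2-2n^{-3}\langle v^t,f-h^t\rangle+n^{-3}.$$

Summing over $t$ gives $\sum_t\langle v^t,f-h^t\rangle\le n^4/2+K/2=K$, which is (a). □

*Proof of Thm. 2.* Condition on $X_{1:n}$ and on all the players' coins. The $T_i$ remain independent. By Thm. 1(b), for each $m\in\mathcal D$, every $\bar h^t$ is within $C_0/m$ of a fixed set $\bar{\mathcal N}_m$ with $\log|\bar{\mathcal N}_m|\le M\ell m$. We first show that the weights can defeat every vector $h\in[-1,1]^n$ with this property.

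Put $\delta=\eta/\log n$ and $\zeta=v(w)$, so that $\mathbb E\zeta_i=0$. For either sign, $\chi_i=\pm\zeta_i-\delta(1-T_i)/2$ satisfies $|\chi_i|\le1/\eta$ and $\mathbb E\chi_i\le-\delta\eta/2$. Hoeffding's lemma then gives $\mathbb Ee^{\delta\eta^3\chi_i}\le1$.

Apply Markov's inequality and a union bound. With probability at least $1-n^{-2}$, for every $m\in\mathcal D$ and every sublevel or superlevel set $E$ of a vector in $\bar{\mathcal N}_m$,

$$\Big|\sum_{i\in E}\zeta_i\Big|\le\frac\delta2|E\cap\mathcal T_0|+\frac{CM\ell m}\delta.\tag{7.2}$$

Except with probability $C/n^2$, Hoeffding's inequality also gives $n_0,n_1\ge\eta n/2$ and $|\sum_i\zeta_i|\le\delta n_0$. We work on these events.

Fix $\mu\in[-1,1]$, and put $y=h-\mu$ and $\kappa=\delta\eta/4$. For $4C_0/(\kappa n)\le s\le2$, choose $m\in\mathcal D$ between $2C_0/(\kappa s)$ and $4C_0/(\kappa s)$. The approximant of $h$ in $\bar{\mathcal N}_m$ has a superlevel set $E$ with

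$$\{y>s\}\subseteq E\subseteq\{y>(1-\kappa)s\}.$$

By eq. (7.2),

$$\sum_{\mathcal T_1}\mathbb I[y_i>s]\le\sum_{\mathcal T_0}(w_i+\delta/2)\,\mathbb I[y_i>(1-\kappa)s]+\frac{CM\ell}{\delta^2s}.$$

Using a sublevel set in the same way,

$$\sum_{\mathcal T_0}(w_i-\delta/2)\,\mathbb I[-y_i>s]\le\sum_{\mathcal T_1}\mathbb I[-y_i>(1-\kappa)s]+\frac{CM\ell}{\delta^2s}.$$

Integrate both inequalities over $0<s\le2$, bounding the left sides by $n/\eta$ when $s<4C_0/(\kappa n)$. Our choice of $\kappa$ ensures that

$$w_i+\delta/2\le(1-\kappa)(w_i+\delta),\qquad(1-\kappa)(w_i-\delta/2)\ge w_i-\delta.$$

With $\Gamma=CM\ell\log^3n$, we obtain

$$\sum_{\mathcal T_1}y_i^+\le\sum_{\mathcal T_0}(w_i+\delta)y_i^++\frac\Gamma2,\qquad\sum_{\mathcal T_0}(w_i-\delta)y_i^-\le\sum_{\mathcal T_1}y_i^-+\frac\Gamma2.$$

Adding these shows that, for every $\mu\in[-1,1]$,

$$\langle\zeta,h-\mu\rangle\le\delta\sum_{\mathcal T_0}|h_i-\mu|+\Gamma.\tag{7.3}$$

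Since $|\sum_i\zeta_i|\le\delta n_0$, we can choose a quantile $\mu$ of $(h_i)_{i\in\mathcal T_0}$ and numbers $a_i\in[-1,1]$ with the following properties: $\delta\sum_{\mathcal T_0}a_i=\sum_i\zeta_i$, and $a_i=\operatorname{sign}(h_i-\mu)$ whenever $h_i\ne\mu$. Then $W^\circ=w+\delta a$ belongs to $\mathcal W_\eta$. Its imbalance on constants is zero, so eq. (7.3) gives $\langle v(W^\circ),h\rangle\le\Gamma$. Moreover, $\|W^\circ\|_2^2\le\|w\|_2^2+2n/\log n$.

Apply this with $h=\bar h^t$. Since $W^t$ is a best response,

$$\langle v(W^t),\bar h^t\rangle+\lambda\|W^t\|_2^2\le\Gamma+\lambda\big(\|w\|_2^2+2n/\log n\big).$$

Unconditionally, Thm. 1(a) holds for all the stable methods except with probability $Me^{-n}$. For an unstable method we need the same regret bound against the comparator $0$ only. It holds up to the time that its player gives up, because every cut has $\langle\tilde b,h\rangle>6r_m$ and so decreases $\|h\|_2$. Later rounds contribute zero regret.

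Take any $f_k$ with $\|f_k\|_{A_k}\le1$ for the stable methods, and $f_k=0$ for the others. Averaging over rounds and players, and using convexity of the squared norm, gives

$$\Big\langle v(\bar W),\frac1M\sum_kf_k\Big\rangle+\lambda\|\bar W\|_2^2\le1+\Gamma+\lambda\big(\|w\|_2^2+2n/\log n\big).$$

We have $(1+\Gamma)/\lambda\le Cn/\log n$. Setting every $f_k=0$ therefore proves the bound on $\|\bar W\|_2^2$.

The right side is at most $CMV^4\log^8n$. Keeping a single $f_k$, with either sign, gives $|\langle v(\bar W),f_k\rangle|\le CM^2V^4\log^8n$. Homogeneity, the triangle inequality, and $n_1\ge\eta n/2$ finish the proof. □

*Proof of Cor. 3.* By Thm. 2, the first term of eq. (2.1) is $o_p(n^{-1/2})$. Given the covariates, treatments, and coins, the second term is a sum of independent centered variables. With probability tending to one, these are uniformly $O(1/n)$ and their total variance satisfies $s_n^2\asymp1/n$. Lyapunov's theorem gives normality.

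The error of the oracle estimator is the second term of eq. (2.1) with $W=w$. For constant $\sigma_0^2$, its conditional variance is $\sigma_0^2(n_1+\|w\|_2^2)/n_1^2$. The comparison now follows from Thm. 2. □

*Proof of Cor. 4.* Run Alg. 1 with $M=V=\lceil\log n\rceil$ on the first $M$ programs of a fixed enumeration. Stop each call on an input of length $L$ after $nL^k$ steps, and replace invalid outputs by zero weights. For large $n$, one of these methods coincides with $A$ and is $V$-stable. Apply Thm. 2. □

*Proof of Thm. 5.* We may assume that $n$ exceeds the stability bound, since otherwise the rates hold trivially up to logarithms.

*1 implies 2.* On $\mathcal F$ we have $\|f\|_A=\tilde O(n\rho)$. Apply Thm. 2 with $M=1$. The failure event contributes $O(n^{-2})$.

*2 implies 1.* Take $\eta=1/3$ and use $\mathcal F=-\mathcal F$.

*1 implies 3.* Choose $r_m=\tilde O((d/m)^a)$ so that $\mathcal F\subseteq\mathcal F_A$. Run the player with $v^t=y$ in every round, and return $U=(3+\max_t\langle y,h^t\rangle)/n$. By Thm. 1(a) this is an auditor: the extra $2/n$ covers the failure probability.

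To find its rate, condition on the coins. Write each $h^t$ as a telescoping sum of its approximants from Thm. 1(b), plus a remainder. The link from scale $m/2$ to scale $m$ has sup norm at most $C_0(r_{m/2}+r_m)$ and takes at most $e^{2\ell m}$ values. The maximal inequality for finitely many Rademacher sums gives, with $m^*=\max\mathcal D$,

$$\mathbb E\,U(x_{1:n},\xi)\le C\Big(r_{m^*}+\sqrt{\frac\ell n}+\sum_{m\in\mathcal D,\,m\ge4}(r_{m/2}+r_m)\sqrt{\frac{\ell m}n}\Big).$$

This is $\tilde O(\rho)$ because $a\le1/2$.

*An auditor gives a sequential predictor.* Fix $x_{1:n}$ and put $\Phi(y)=n\,\mathbb E\,U(x_{1:n},y)$. Labels $y_1,y_2,\dots$ arrive in order, and we keep a modified sequence $y'$. At time $j$, compute a Monte Carlo estimate $\tilde\theta_j$, with mean absolute error at most $1/n$, of

$$\theta_j=\mathbb E_\xi\big[\xi_j\,\Phi(y_1',\dots,y_{j-1}',\xi_j,\dots,\xi_n)\big].$$

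Predict $p_j=\operatorname{clip}(\tilde\theta_j)$. Then set $y_j'=y_j$ if $|\tilde\theta_j|\le1$, and $y_j'=-\operatorname{sign}\tilde\theta_j$ otherwise. In both cases, for every $f\in\mathcal F$,

$$y_j\big(f(x_j)-p_j\big)\le y_j'\big(f(x_j)-\tilde\theta_j\big).$$

Telescoping gives $\sum_jy_j'\theta_j=\Phi(y')-\mathbb E\Phi(\xi)$. The auditor property gives $\langle y',f\rangle\le\Phi(y')$. Hence, even for adaptively chosen labels,

$$\mathbb E\sum_jy_j\big(f(x_j)-p_j\big)\le\mathbb E\Phi(\xi)+1=\tilde O(n\rho).\tag{7.4}$$

*3 implies 1.* Run this predictor on $X_{1:n}$. Before looking at $T_j$, set $W_j=2\,\mathbb I[p_j>0]$. Then feed the predictor a random sign $y_j$ with mean $v_j(W)/2$.

Since $e\le2/3$, we have $\mathbb E[y_jp_j]\le0$. Eq. (7.4) therefore gives $\mathbb E\langle v(W),f\rangle\le\tilde O(n\rho)$. Applying this to $\pm f$ bounds the bias. The weights are bounded by $2$, so they are stable.

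*3 gives a learner.* Choose $j\in[n]$ uniformly. Let $g(x)$ be the prediction $p_j$ obtained by running the predictor on the training sample, with $X_j$ replaced by $x$ and with coins drawn once in advance. This function does not depend on $(X_j,Y_j)$. So $\mathbb E[Yg(X)]=n^{-1}\sum_j\mathbb E[Y_jp_j]$, and eq. (7.4) gives rate $\tilde O(\rho)$.

*A learner gives an auditor.* Run the learner on $m$ draws from the empirical distribution of $(x_i,y_i)_{i\le n}$, and return $U=\langle y,g\rangle/n+\min(\varepsilon_m,2)$. The learning guarantee makes this an auditor.

For uniform signs, the labels at unsampled indices are independent of $g$. The rate is therefore at most $m/n+\varepsilon_m$. Taking $m=\lceil(d^an)^{1/(1+a)}\rceil$ gives $\tilde O\big((d/n)^{a/(1+a)}\big)$. □
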